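# Order-Optimal Sensor–Actuator Trade-Off for Prescribed-Time Leader-Following Consensus of Integrator-Chain MASs

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines, up to constant factors, the sensor precision needed for leader-following consensus of multi-agent systems (MASs) whose agents are chains of $n$ integrators. Each relative-position sensor has an unknown sensitivity in $[1-\Delta,1+\Delta]$, and each actuator has an unknown gain in $[1,K]$. Both vary continuously at an unrestricted rate. For $n\ge3$ and every fixed connected graph, the largest tolerable $\Delta$ is of order $K^{-(n-1)}$. Above this order, no deterministic causal protocol achieves consensus with a transient bound that is uniform in the gains. Below it, a distributed linear protocol achieves consensus in any prescribed time, even under triangular nonlinearities with unknown linear growth rates, and its tolerance does not depend on the graph. The limit disappears in two cases. For pure integrator chains, every $\Delta<1$ is tolerable if $n\le2$, or if the graph is complete and large enough in terms of $n$ and $K$. The protocols for these two cases are nonlinear and centrally coordinated, and they use exact zero-crossing times.

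## I. Introduction

Prescribed-time control allows the settling time to be fixed in advance, independently of the initial state [2]. Its high gains make sensor quality a central concern. A standard model of an imperfect sensor is $y=\theta(t)x_1$, where the sensitivity $\theta$ is unknown and need not be differentiable. Chen *et al.* [3] stabilized triangular systems when $\theta$ stays close to one. Koo and Choi [4] and Shen and Lin [5] admitted large sensitivity errors for a single plant with an exact actuator. Conversely, if the sensor is exact, an actuator gain varying in any compact positive interval can be handled by exact differentiators or high-gain observers [6], [7]. For MASs with exact actuators, Ye, Wen, and Song [1] proposed a prescribed-time matrix pencil design under an explicit bound on the sensitivity error. They observed that this bound typically shrinks as the network grows.

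These results give sufficient conditions. They leave open whether a limit on the sensitivity error belongs to the problem or only to the design, and whether larger networks really need better sensors.

Limits on general controllers are known for discrete-time plants, for example the uncertainty threshold principle [8], the feedback capability theorem of Xie and Guo [9], and the results on multiplicative actuation noise [10] and multiplicative observation noise [11]. The last is the closest in spirit to this paper. In all of them the controller acts once per step. Other limits concern particular classes of algorithms [12], [13]. The present problem is different. The plant has no exponentially unstable mode, the controller may act arbitrarily fast, and every zero crossing of an output is an exact measurement.

In this work, sensors and actuators are uncertain at the same time. Neither uncertainty alone prevents stabilization of an integrator chain, but together they do. The contributions are as follows.

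1) For $n\ge3$, no deterministic causal protocol achieves consensus with a transient bound uniform in the gains once $\Delta K^{n-1}$ exceeds a constant that depends on $n$ and the number of edges (Theorem 2). This covers nonlinear, adaptive, switching, and centralized protocols, on finite and infinite horizons. To our knowledge it is new even for a single plant.

2) The exponent $n-1$ is exact. If $\Delta K^{n-1}$ is below a constant that depends only on $n$, a distributed linear protocol achieves prescribed-time consensus on every connected graph, under the growth condition of [1] (Theorem 1).

3) For pure integrator chains, centrally coordinated nonlinear protocols tolerate every $\Delta<1$ when $n\le2$, and also on sufficiently large complete graphs (Theorem 3). A large network can therefore reach consensus with hardware that no deterministic controller could use to robustly stabilize a single follower.

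## II. Problem Formulation and Preliminaries

The Euclidean and maximum norms are $|\cdot|$ and $|\cdot|_\infty$. We write $\langle\sigma\rangle=\sqrt{1+\sigma^2}$, $\log^+a=\log\max\{1,a\}$, and $m=n-1$. The space of real polynomials of degree at most $m$ is $\mathcal P$. Unnumbered constants $C,C'$ may change from line to line.

Consider a leader, indexed by $0$, and $N\ge1$ followers:
$$\dot x_k=\mathbf Ax_k+Bb_k(t)u_k+F_k(t,x_k),\qquad k=0,\dots,N.\tag{1}$$
Here $x_k\in\mathbb R^n$, $\mathbf A$ is the upper shift matrix, $B=[0,\dots,0,1]^\top$, and $u_0=0$. Each $F_k$ is piecewise continuous in $t$ and locally Lipschitz in $x_k$, and the leader's trajectory exists for all $t\ge0$.

The sensing graph $\bar{\mathcal G}$ on $\{0,\dots,N\}$ is undirected and connected, and has $E$ edges. Each edge $e=(k,j)$ carries one sensor:
$$y_e=\theta_e(t)z_{e,1},\qquad z_e=x_k-x_j.\tag{2}$$
Reversing an edge changes the sign of $y_e$. The vector $z$ stacks all $z_e$. By connectivity, $|z|$ is equivalent to $\max_k|x_k-x_0|$.

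**Assumption 1.** For an unknown constant $\varrho$,
$$|F_{k,i}(t,x_k)-F_{0,i}(t,x_0)|\le\varrho\sum_{j\le i}|x_{k,j}-x_{0,j}|.\tag{3}$$

**Assumption 2.** The gains $b_k:[0,\infty)\to[1,K]$ and $\theta_e:[0,\infty)\to[1-\Delta,1+\Delta]$ are unknown continuous functions. The numbers $K\ge1$ and $\Delta\in(0,1)$ are known. Such gains are called *admissible*.

**Remark 1.** In [1], $K=1$ and each agent measures $\theta_kx_{k,1}$. When the leader rests at the origin, as in the simulation of [1], these measurements are (2) on the star centered at the leader. We use relative sensors because absolute ones cannot give exact tracking of an arbitrary leader. A leader resting at $\bar x\neq0$ with sensitivity $1$ produces the same data as one resting at $\bar x/(1+\Delta)$ with sensitivity $1+\Delta$.

Let $T\in(0,\infty]$. A *protocol* is any deterministic map from the record of all $y_e$ to locally integrable inputs on $[0,T)$ with two properties. First, records that agree on $[0,t]$ give inputs that agree almost everywhere on $[0,t]$. Second, for all initial states and admissible gains, every closed-loop solution on $[0,t]$ with $0\le t<T$ extends to $[0,T)$.

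**Definition 1.** A protocol achieves *robust consensus at $T$* if, for each initial state,

1) $z(t)\to0$ as $t\to T$ along every solution under admissible gains, and
2) the supremum of $|z(t)|$ over $t<T$ and over all these solutions is finite.

The *allowable sensitivity error* $\Delta^*(n,K,\bar{\mathcal G})$ is the supremum of those $\Delta<1$ for which some protocol achieves robust consensus at some $T$ when all $F_k=0$.

Any $\mathcal{KL}$ estimate that is uniform in the gains implies both conditions. Our positive results give, for every finite $T$, the stronger estimate
$$|z(t)|+|u(t)|\le M(T-t)|z(0)|,\qquad t\in[0,T),\tag{4}$$
where $M$ is independent of the initial state and the gains.

## III. Preliminary Result: A Distributed Linear Protocol

Let $n\ge2$ and $\Gamma=[\binom m0,\dots,\binom mm]$. Fix $G\in\mathbb R^n$ such that $\mathbf A_0=\mathbf A-G[1,0,\dots,0]$ is Hurwitz. Consider first a single loop with measurement error $\nu$:
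$$\dot\xi=\mathbf A\xi+Bbu,\qquad \dot{\hat\xi}=\mathbf A\hat\xi+\mathbf HG(\xi_1+\nu-\hat\xi_1),\qquad u=-k_0\Gamma\hat\xi,\tag{5}$$
where $\mathbf H=\operatorname{diag}\{h,\dots,h^n\}$ and $h=h_0K$. Put $\varepsilon=h^n\mathbf H^{-1}(\xi-\hat\xi)$.

**Proposition 1.** There are positive constants $k_0,h_0,\alpha,c_0,C$ and a norm $U(\xi,\varepsilon)$, all depending only on $n$, such that $|\xi|+|u|\le CU$ and the following holds. Whenever $b\in[1,K]$ and $h^{n-1}|\nu|\le c_0U$, the right derivative of $U$ along (5) is at most $-2\alpha U$.

The proof is in Appendix A. Since $U$ is a norm, adding a vector $w$ to $(\dot\xi,\dot\varepsilon)$ increases this derivative by at most $U(w)$.

Fix a spanning tree rooted at the leader, and let $\pi(k)$ be the parent of $k$. Put $r=r_0/(T-t)$. Following [1], let $\mathbf\Lambda_r=\operatorname{diag}\{r^n,\dots,r\}$. Follower $k$ runs
$$\dot{\hat z}_{k,i}=\hat z_{k,i+1}+G_i(hr)^i\big(y_{(k,\pi(k))}-\hat z_{k,1}\big),\qquad u_k=-k_0\Gamma\mathbf\Lambda_r\hat z_k,\tag{6}$$
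for $i=1,\dots,n$, with $\hat z_{k,n+1}=0$ and $\hat z_k(0)=0$. No messages are exchanged.

**Theorem 1.** For $n\ge2$ there are $c_n\in(0,1)$ and $r_0>0$, depending only on $n$, such that under Assumptions 1 and 2 with $\Delta K^{n-1}\le c_n$, protocol (6) achieves (4) for every finite $T$.

*Proof:* Put $\xi_k=\mathbf\Lambda_r(x_k-x_{\pi(k)})$ and $\hat\xi_k=\mathbf\Lambda_r\hat z_k$. Define $\varepsilon_k$ and $U_k$ as above, and set $U_0=0$. The derivative of $(\xi_k,\varepsilon_k)$ is $r$ times the field (5) with $\nu=(\theta_{(k,\pi(k))}-1)\xi_{k,1}$, plus three further terms. For small $c_n$ we have $h^{n-1}|\nu|\le c_0U_k$. The further terms are bounded as follows, with $C_0$ depending only on $n$.

- The variation of $r$ contributes $(r/r_0)(\mathbf D\xi_k,\mathbf D\varepsilon_k)$, where $\mathbf D=\operatorname{diag}\{n,\dots,1\}$. Its norm is at most $C_0rU_k/r_0$.
- The parent's input contributes $-rb_{\pi(k)}u_{\pi(k)}(B,B)$. Its norm is at most $C_0KrU_{\pi(k)}$.
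- The nonlinearities contribute at most $C\max_jU_j$. This follows from (3) and $r\ge r_0/T$, because each $x_k-x_0$ is a sum of differences along the tree.

Take $r_0=\max\{2C_0,1\}/\alpha$ and $\vartheta=\alpha/(2C_0K)$. Let $V=\max_k\vartheta^{d(k)}U_k$, where $d(k)$ is the depth of $k$. Then $\dot V\le(-\alpha r+C')V$ almost everywhere. Hence
$$V(t)\le\exp(C'T)(1-t/T)^{\alpha r_0}V(0).$$
Since $\alpha r_0\ge1$, $|z|+|u|\le CV$, and $V(0)\le C|z(0)|$, this gives (4). $\blacksquare$

**Remark 2.** The ingredients of Theorem 1 are standard. An observer of bandwidth proportional to $K$ amplifies measurement errors by $K^{n-1}$ [7]. The next section shows that for $n\ge3$ no protocol avoids this factor on a fixed graph.

## IV. Main Results: The Allowable Sensitivity Error

Throughout this section all $F_k=0$. An agent *coasts* while its input is zero.

### A. A limit for all protocols

**Theorem 2.** Let $n\ge3$. There is a constant $C(n,E)$ such that, if $\Delta K^{n-1}\ge C(n,E)$, no protocol achieves robust consensus at any $T\in(0,\infty]$. Every protocol violates Definition 1 at each initial state in an open dense cone. Consequently,
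$$c_nK^{-(n-1)}\le\Delta^*(n,K,\bar{\mathcal G})\le C(n,E)K^{-(n-1)}.$$
For the star centered at the leader, $C(n,E)$ can be replaced by $C(n,1)$.

The idea is that a protocol must eventually spend some control effort. We amplify part of that effort and adjust the sensitivities so that no measurement changes. The damage is measured by a function that is constant while the agents coast, which we now define.

For $p\in\mathcal P$, define the trigonometric polynomial $\tilde p(\phi)=\cos^m\!\phi\;p(\tan\phi)$ and the norm $\|p\|=\max_\phi|\tilde p(\phi)|$. Call $p$ *regular* if it has degree $m$ and is not of the form $a(s-c)^m$. A regular $p$ has a unique representation
$$p(c+\rho\sigma)=a\rho^m\Big(\sigma^m+\sum_{i=2}^m\alpha_i\sigma^{m-i}\Big),\qquad\rho>0,\quad\max_i|\alpha_i|=1.\tag{7}$$
Let $\mathcal N$ be the compact set of polynomials that can occur in the parentheses. Put $W(p)=a^2\rho$, and put $W(p)=0$ if $p$ is not regular.

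If $p=as^m+a_1s^{m-1}+\cdots$, then $c=-a_1/(ma)$. Hence $H_i=a^i\rho^i\alpha_i$ is a homogeneous polynomial of degree $i$ in the coefficients of $p$. With $\Psi_i=a^iH_i$, we have $W=\max_i|\Psi_i|^{1/i}$ on all of $\mathcal P$. Thus $W$ is continuous, homogeneous of degree two, and invariant under translation of $s$. In particular,
$$W(p)\le C\,|(p(t),\dots,p^{(m)}(t))|^2\quad\text{for all }t.\tag{8}$$

Fix $\epsilon\in(0,1]$, depending only on $m$, so small that Lemma 2 holds and the closed $\epsilon$-neighborhood $\mathcal N_\epsilon$ of $\mathcal N$ contains only regular polynomials. Let $C_1$ be the constant of Lemma 1 for $\mathcal N_\epsilon$, and let $c_1,M_1$ be the constants of Lemma 2. Lemmas 1–3 are proved in Appendices B–D.

*Proof of Theorem 2:* Let $p_e(t)\in\mathcal P$ be the Taylor polynomial of $z_{e,1}$ at $t$, and put $q_t(s)=(s-t)^m/m!$. For $e=(k,j)$,
$$\frac{d}{dt}p_e(t)=(b_ku_k-b_ju_j)\,q_t.\tag{9}$$
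The initial states at which all $p_e(0)$ are regular form an open dense cone. Fix one, and suppose that condition 1) of Definition 1 holds there.

Call a closed-loop solution on $[0,t_0]$, with $t_0<T$ and admissible gains, *good* if all $p_e(t_0)$ are regular, all $b_k(t_0)=2$, and all $|\theta_e(t_0)-1|<\Delta$. We show that every good solution extends to a good solution on some $[0,t^*]$ with
$$\sum_e\log W(p_e(t^*))\ge1+\sum_e\log W(p_e(t_0)).\tag{10}$$
Start at $t_0=0$, repeat this any finite number of times, and then hold the gains constant. By (8), $|z|$ becomes arbitrarily large, so condition 2) fails.

***Step 1: A reference run.*** Let $a_e,c_e,\rho_e$ be the parameters of $p_e(t_0)$ in (7). Define
$$(\mathcal T_eq)(\sigma)=\frac{q(c_e+\rho_e\sigma)}{a_e\rho_e^m},\qquad\|q\|_e=\|\mathcal T_eq\|,$$
$$\sigma_e(t)=\frac{t-c_e}{\rho_e},\qquad\phi_e=\arctan\sigma_e,\qquad\omega_e=\frac{\langle\sigma_e\rangle}{(m!|a_e|)^{1/m}}.$$
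Then $W(\mathcal T_eq)=W(q)/W(p_e(t_0))$, and
$$\widetilde{\mathcal T_eq_t}(\phi)=\operatorname{sgn}(a_e)\,\omega_e(t)^m\sin^m(\phi-\phi_e(t)).\tag{11}$$
In particular, $\|q_t\|_e=\omega_e(t)^m$.

Choose $\tau>0$ with $\tau<\rho_e(\Delta-|\theta_e(t_0)-1|)$ for all $e$. Continue the solution with all $b_k=2$. Move each $\theta_e$ linearly to $1$ during $[t_0,t_0+\tau]$, and keep it there. Let $t_1$ be the first time at which
$$\sum_e\sum_{k\in e}\int_{t_0}^{t_1}2|u_k|\,\omega_e^m\,dt=\epsilon.\tag{12}$$
By (9), $\|p_e(t)-p_e(t_0)\|_e\le\epsilon$ until then. Such a time $t_1<T$ exists. Otherwise $\mathcal T_ep_e(t)$ would stay in $\mathcal N_\epsilon$, and (8) would contradict $z\to0$. Below, $u$, $z$, $\theta_e$, and $p_e$ refer to this reference run.

***Step 2: An interval on which control is spent.*** Define $g_e$ by
$$g_e(\phi_e(t))=\frac{z_{e,1}(t)}{a_e\rho_e^m\langle\sigma_e(t)\rangle^m}.$$
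At $\phi_e(t)$, its derivatives up to order $m$ equal those of $\widetilde{\mathcal T_ep_e(t)}$. Lemma 2 therefore gives a partition of $[t_0,t_1]$ for each edge. Take the common refinement, and cut it also at $t_0+\tau$. This yields at most $EM_1+1$ intervals.

By (12), for one of these intervals $I=[t',t'']$ and one follower $k$,
$$\int_I|u_k|\,\bar\omega^m\,dt\ge\mu_0:=\frac{\epsilon}{4E(EM_1+1)},\qquad\bar\omega=\max_{e\ni k}\omega_e.$$
For every edge, $\ell_e:=\phi_e(t'')-\phi_e(t')\le1$.

Let $\omega$ be the affine function that agrees with $\bar\omega$ at $t'$ and $t''$. We claim that
$$\omega/2\le\bar\omega\le\omega\quad\text{on }I.\tag{13}$$
The upper bound follows from convexity. For the lower bound, note that $(1,\sigma_e(t'))$ and $(1,\sigma_e(t''))$ form the acute angle $\ell_e$. Hence, for $s\in[0,1]$,
$$\omega_e((1-s)t'+st'')\ge\max\{(1-s)\omega_e(t'),\,s\,\omega_e(t'')\}.$$
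Maximizing over $e\ni k$ proves (13).

On $I$, put
$$X(t)=\frac{t-t'}{\omega(t')},\qquad Y(t)=\frac{t''-t}{\omega(t'')},\qquad\kappa=X+Y,\qquad\lambda=\frac Y\kappa.$$
The coordinate $\lambda$ decreases smoothly from $1$ to $0$. Since $\kappa(t)=(t''-t')\omega(t)/(\omega(t')\omega(t''))$, direct calculation gives
$$\frac{s-t}{\omega(t)}=\kappa(s)\big(\lambda(t)-\lambda(s)\big),\qquad s,t\in I.\tag{14}$$

For $e\ni k$, let $S_e=(m!|a_e|)^{1/m}\rho_e\langle\sigma_e\rangle$. Then
$$m!|z_{e,1}(t)|=S_e(t)^m|g_e(\phi_e(t))|,\qquad\frac{|t-s|}{\omega_e(s)}=S_e(t)\,|\sin(\phi_e(t)-\phi_e(s))|.$$
The second identity gives $X\le S_e(\phi_e-\phi_e(t'))$ and $Y\le S_e(\phi_e(t'')-\phi_e)$, so $\kappa\le S_e\ell_e$. The bound of Lemma 2 remains valid on subintervals. Therefore, on $I$,
$$m!|z_{e,1}|\ge c_1S_e\min\{X,Y\}^{m-1}\ge\frac{c_1}{\ell_e}\,\kappa^m\min\{\lambda,1-\lambda\}^{m-1}.\tag{15}$$

***Step 3: A change of gains that no sensor detects.*** Fix
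$$R=4^mE\big(1+\exp(m(EC_1+1))\big),\qquad\delta=c_1\Delta/4.$$
Define $g\in L^1(0,1)$ by $g(\lambda(t))|\dot\lambda(t)|=u_k(t)\omega(t)^m$. By (13), $\int|g|\ge\mu_0$. Take $\chi$ and $\lambda_*$ from Lemma 3, and define $t^*\in(t',t'')$ by $\lambda(t^*)=\lambda_*$.

For $\beta\in[0,1]$, replace $b_k$ on $[t',t^*]$ by $2+\beta\chi(\lambda(t))$. This gain is continuous and equals $2$ at both ends. It is admissible if $K\ge2+C_2\delta^{-1/m}$. Since $\Delta<1$, this inequality follows from $\Delta K^m\ge C(n,E)$ for a suitable $C(n,E)$.

With the inputs unchanged, $x_{k,1}$ changes by $\beta d$, where (14) gives
$$d(s)=\int_{t'}^sq_t(s)\chi(\lambda(t))u_k(t)\,dt=\frac{\kappa(s)^m}{m!}\int_{\lambda(s)}^1(\xi-\lambda(s))^m\chi g\,d\xi.$$
By Lemma 3 and (15),
$$|d|\le\tfrac14\Delta\,\ell_e\,|z_{e,1}|\quad\text{on }[t',t^*],\text{ for all }e\ni k.\tag{16}$$

On these edges, replace $\theta_e$ by $\theta_ez_{e,1}/(z_{e,1}\pm\beta d)$, with the sign given by the orientation of $e$. The new sensitivity is continuous, because $d$ vanishes near $t'$ and $z_{e,1}\ne0$ on $(t',t^*]$. By (16), it differs from $\theta_e$ by at most $\frac23\Delta\ell_e$.

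If $I$ lies after $t_0+\tau$, then $\theta_e=1$ on $I$. If $I$ lies before $t_0+\tau$, then $\ell_e\le\tau/\rho_e$. In both cases the new sensitivity stays strictly inside $(1-\Delta,1+\Delta)$.

Every measurement on $[0,t^*]$ is now exactly the same as in the reference run. By causality, the modified trajectory is a closed-loop solution for each $\beta\in[0,1]$.

***Step 4: Growth of $W$.*** At $t^*$, the modified Taylor polynomials are $p_e(t^*)\pm\beta q$ for $e\ni k$, and $p_e(t^*)$ for the other edges, where
$$q=\int_0^1\chi(\lambda)g(\lambda)\,\frac{q_{t(\lambda)}}{\omega(t(\lambda))^m}\,d\lambda.$$
Write $q=Q_1+Q_2$ according to the splitting $\chi g=g_1+g_2$ of Lemma 3. By (11) and (13), $\|Q_2\|_e\le1$ for $e\ni k$.

Now evaluate (11) at $\phi=\phi_e(t')+\pi/2$. The sine is at least $\cos1>1/2$ for all $t\in I$. Since $g_1$ has one sign,
$$\sum_{e\ni k}\|Q_1\|_e\ge2^{-m}\int|g_1|\sum_{e\ni k}(\omega_e/\omega)^m\,d\lambda\ge4^{-m}R.$$
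Thus some $e\ni k$ has $\frac1m\log\|q\|_e\ge EC_1+1$.

Apply Lemma 1 to $\mathcal T_ep_e(t^*)\in\mathcal N_\epsilon$ for every edge, with direction $\pm\mathcal T_eq$ or $0$. The increase of $\sum_e\log W$ from $t_0$ to $t^*$, averaged over $\beta$, is at least $1$. Hence (10) holds for some $\beta$. For that $\beta$, all the modified polynomials are regular, so the modified solution is good.

For the star, run the same proof with the single edge $(1,0)$ and keep all other gains constant. No other sensor involves follower $1$. Finally, the lower bound on $\Delta^*$ is Theorem 1. $\blacksquare$

**Remark 3.** The extensions above are nested, so together they form one unbounded solution. Its gains need not be continuous at the right end of its interval of definition. This is why the theorem is stated through the uniform bound in Definition 1.

### B. Two cases without a limit

The restriction $n\ge3$ and the dependence on the graph in Theorem 2 are both necessary.

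**Theorem 3.** Let all $F_k=0$, and let $K\ge1$, $\Delta\in(0,1)$, and $T\in(0,\infty)$ be arbitrary. A centrally coordinated protocol achieves (4) in each of the following cases:

1) $n\le2$;
2) $n\ge3$, $\bar{\mathcal G}$ is complete, and $N\ge N_0(n,K)$, where $N_0$ does not depend on $\Delta$ or $T$.

In both cases $\Delta^*=1$.

Both protocols use the fact that $y_e=0$ exactly when $z_{e,1}=0$. Earlier uses of sign information in observation and control of linear systems include [14] and [15]. We first reduce the theorem to a single contraction.

**Proposition 2.** Suppose that a causal procedure of fixed duration $S$ takes every state with $|z|_\infty\le1$ to a state with $|z|_\infty\le2^{-n-1}$, for all admissible gains and with uniformly bounded $z$ and $u$. Then (4) is achievable for every finite $T$.

*Proof:* Let all agents coast on $[0,T/2]$. Each $z_{e,1}$ is then a polynomial, so $\max_e\max_{[0,T/2]}|y_e|$ determines $|z(0)|$ up to known factors. With $\tau_0=T/(4S)$, this gives a number $R_0\le C|z(0)|$ such that $\tau_0^{i-1}|z_{e,i}(T/2)|\le R_0$ for all $e$ and $i$. If $R_0=0$, keep coasting.

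Otherwise run the procedure for $j=0,1,\dots$, with time unit $2^{-j}\tau_0$ and position unit $2^{-(n+1)j}R_0$. Each run delivers the initial bound required by the next, and the durations sum to $T/2$. During run $j$, $|z|+|u|\le C2^{-j}R_0$ and $T-t\ge2^{-j}S\tau_0$. This is (4). $\blacksquare$

*Proof of Theorem 3, case 1):* Fix a spanning tree. For $n=1$, the inputs $u_k=-y_{(k,\pi(k))}$ give a cascade of uniformly exponentially stable scalar systems. Running it long enough gives the required procedure.

For $n=2$, treat the followers in order of depth. Each receives two time units, during which all others coast. Write $w=x_k-x_{\pi(k)}$ and $y=y_{(k,\pi(k))}$. At the start of the turn of $k$, a bound $|w|_\infty\le M$ is known. Apply a constant input of magnitude $4M$, with sign opposite to that of $y$, until $y=0$. This takes at most one time unit and leaves $w_1=0$ and $|w_2|\le v_0:=(1+4K)M$.

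Suppose now that $|w_1|\le v\tau$ and $|w_2|\le v$. Coast for time $2\tau$ and read $\hat v=y/(2\tau(1+\Delta))$. Then apply $u_k=-\hat v/(K\tau)$ for time $\tau$. The new velocity is $(1-\gamma)w_2-\gamma\varsigma$, where
$$|\varsigma|\le v/2,\qquad\gamma_0:=\frac{1-\Delta}{K(1+\Delta)}\le\gamma\le1.$$
Hence $|w_2|\le(1-\gamma_0/2)v$ and $|w_1|\le4v\tau$. The supposition therefore holds again with $(v,\tau)$ replaced by $((1-\gamma_0/2)v,8\tau)$.

Since $w_1=0$ at the outset, we may start with $\tau=8^{-j}$ for any $j$. Then $j$ repetitions take less than one time unit and give $|w|_\infty\le(1-\gamma_0/2)^jv_0$. Both $k$ and $\pi(k)$ coast afterwards, which enlarges this bound by a factor of at most $1+2N$. Choosing $j$ large in each turn gives the procedure of Proposition 2. $\blacksquare$

In case 2), two teams of followers take turns. One team coasts along known trajectories that form a fine mesh. The other team reads its exact positions from the times at which it crosses this mesh.

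*Proof of Theorem 3, case 2):* By scaling, we may assume $|z(0)|_\infty\le\epsilon_0$, where $\epsilon_0$ will be chosen last. Put $f_k=(x_{k,1}-x_{0,1})/\gamma$, where $\gamma\in[1/2,2K]$ is an unknown unit of length specified in Step 3. The sensors reveal every time at which two agents *meet*, that is, $f_k=f_j$. A coasting agent has $f_k\in\mathcal P$. It is *known* if the protocol has determined this polynomial exactly.

When commands are multiplied by $2K$, the effective actuator gain for $f_k$ lies in $[1,4K^2]$. Take $C_3,\alpha_1,h_1$ from Lemma 4 (Appendix E) with $K_1=4K^2$. To *steer* $k$ to $P\in\mathcal P$ at rate $r$ means to apply that lemma to $w=f_k-P$. For this purpose, divide time into *slots* of length $\ell=h_1/(2r)$. It suffices to obtain the value of $f_k$ at one known instant of each slot, and to hold the resulting reading during the next slot.

***Step 1: Meshes.*** Put $\sigma=1/(100C_3)$, $L=\lceil3/(\sigma\ell)\rceil$, and $\eta=1/(2L)\le\sigma$. The rate $r$ is fixed in Step 2. Consider the $8L+2$ polynomials
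$$P_j^\pm(t)=\frac jL(1-t^2)\pm\sigma t,\qquad|j|\le2L.$$
A *mesh of scale $s$ at $t_0$* is a team of $8L+2$ followers, one for each $P_j^\pm$, with three properties:

- They coast on $[t_0-1,t_0+1-\sigma/2]$.
- They are known by time $t_0-\sigma$.
- Their polynomials differ from $sP_j^\pm(\cdot-t_0)$ by at most $s\eta$ on $[t_0-2,t_0+2]$, together with all derivatives.

Suppose that another agent satisfies $|f_k|\le s$ on a slot inside $[t_0-\sigma,t_0+\sigma]$. Then it meets a member of the mesh in the interior of that slot.

To see this, take $t_0=0$ and $s=1$, and let $v_\pm=(f_k\mp\sigma t)/(1-t^2)\in(-2,2)$. Over the slot, $v_--v_+$ increases by at least $2\sigma\ell$. Hence one of $v_\pm$ changes by at least $3/L$, and some $j/L$ lies between its endpoint values, at distance at least $1/L$ from both. The function $f_k-P_j^\pm=(1-t^2)(v_\pm-j/L)$ then has opposite signs at the endpoints, with modulus greater than $\eta$. This forces a meeting, which gives an exact value of $f_k$.

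***Step 2: One mesh builds the next.*** Again take a mesh with $t_0=0$ and $s=1$. Call a polynomial *small* if, on $[-\sigma,\sigma]$, its modulus is at most $20\sigma$ and all its derivatives have modulus at most $20$.

Let a follower outside the mesh coast on a small polynomial. Start the slots at $-\sigma$, and steer it to a small target during $[-\sigma/2,0]$. If $r\ge1/\sigma$, the initial error in Lemma 4 is at most $40\sigma$. As long as readings arrive,
$$|f_k|\le20\sigma+40C_3\sigma<1.$$
By Step 1 and continuity, they never stop arriving.

From time $0$ the follower coasts. Its polynomial differs from the target on $[-3,3]$, together with all derivatives, by at most $Cr^m\exp(-\alpha_1r\sigma/2)$. Since $1/\eta$ grows only linearly in $r$, we can fix $r\ge1/\sigma$ so that this error is at most $\eta/2$ and $(n+1)\ell\le\sigma/2$. During $[0,\sigma]$, the follower meets the mesh at $n$ distinct times. It is then known, by interpolation.

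For $s'\le2$, the polynomials $s'P_j^\pm(\cdot-1)$ and $s'P_j^\pm(\cdot+1)$ have modulus at most $16\sigma$ on $[-\sigma,\sigma]$, and their derivatives have modulus at most $10$ there. They remain small after a perturbation of size $2\eta$.

It follows that a mesh of scale $s$ at $t_0$ can turn a second team into a mesh at $t_0+1$, of scale $s/2$ or $2s$ as we wish. The second team need only be small at the current scale. This holds if it formed a mesh of scale at most $2s$ at $t_0-1$. Two teams can therefore alternate indefinitely.

***Step 3: The first mesh.*** We build a mesh of scale $1$ at time $4$. Choose $Q_1,Q_2\in\mathcal P$ with $m$ simple zeros in $(2,5/2)$ and $(5/2,3)$, respectively, and both positive at $5/2$. Scale them so that the $2m$ zeros lie in disjoint subintervals of $(2,3)$, on each of which the corresponding $Q_i$ sweeps through $[-9,9]$.

During $[3/2,2]$, steer the first team to $P_j^\pm(\cdot-4)$ and two further followers, the *calibrators*, to $Q_1$ and $Q_2$. Then let them coast. Suppose for the moment that this can be done to any prescribed accuracy $\eta'$, in a provisional unit $\gamma\in[1,K]$.

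For small $\eta'$, each calibrator meets the leader $m$ times in $(2,3)$. This determines its polynomial up to a factor. The two calibrators meet between their sets of zeros, at a nonzero height, which determines the ratio of the two factors. Redefine the unit so that the first calibrator has exactly the leading coefficient of $Q_1$. This multiplies $\gamma$ by $1+O(\eta')$, and both calibrators are now known.

Each team member stays in $[-8,8]$ during $[2,3]$. It therefore meets the calibrators at $2m\ge n$ distinct times and becomes known. For small $\eta'$, the team is the required mesh and $\gamma\in[1/2,2K]$.

It remains to supply the readings for this first maneuver. Suppose that they have error at most $\bar\nu\le1$. By Lemma 4, the steered agents then satisfy $|f_k|<R_1$, where $R_1>2^m+1$ does not depend on the rate $r'\ge1$. The accuracy $\eta'$ is reached if $r'$ is large and then $\bar\nu$ is small. Fix such values, with the slot length $\ell'=h_1/(2r')$ dividing $1/2$.

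A *pulse of size $J$ at $t_j$* is the input $m!J/\epsilon_0$ on $[t_j,t_j+\epsilon_0]$. It changes the physical position by $\bar bJ(t-t_j)_+^m+O(\epsilon_0)$ on $[0,2]$, for some $\bar b\in[1,K]$.

One further follower, the *marker*, receives a pulse of size $1$ at time $0$. Its value of $\bar b$ is the provisional unit, so its position is $t^m+O(\epsilon_0)$. For each slot $[t_j,t_j+\ell']$ of $[1,2]$, one further follower serves as a *probe*. It receives a pulse of size $-K(R_1+1)$ at time $0$ and a pulse of size $J$ at $t_j$. Its position is
$$-\gamma_jt^m+\beta_j(t-t_j)_+^m+O(\epsilon_0),$$
where $R_1+1\le\gamma_j\le K^2(R_1+1)$ and $J/K\le\beta_j\le JK$.

For a large fixed $J$ and small $\epsilon_0$, the probe sweeps through $[-R_1,R_1]$ within its slot. It meets the leader, the marker, and a steered agent $k$ at times $t_{\rm L}$, $t_{\rm M}$, and $t_{\rm A}$, respectively. Put $\psi(t)=(1-t_j/t)^m$. Divide each of the three meeting equations by the $m$th power of its time, and eliminate $\gamma_j$ and $\beta_j$. This gives
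$$f_k(t_{\rm A})=t_{\rm A}^m\,\frac{\psi(t_{\rm A})-\psi(t_{\rm L})}{\psi(t_{\rm M})-\psi(t_{\rm L})}+O(\epsilon_0).\tag{17}$$
Choose $\epsilon_0$ so that this error is at most $\bar\nu$, and so that the untouched second team is small at time $4$. The number of followers used is $N_0=2(8L+2)+3+1/\ell'$, which depends only on $n$ and $K$.

***Step 4: Recovering the remaining agents.*** All followers outside the two teams coast from time $2$, on polynomials whose coefficients have known bounds. Double the scale of the mesh at each integer time. Exponential growth dominates polynomial growth, so after a known number of steps all these followers are small at the current scale.

From then on, halve the scale at each step, and at each step steer these followers to $0$. By Step 2, each is again small at the next scale. All errors are now bounded by a constant times the scale. After a known number of further steps, $|z|_\infty\le2^{-n-1}\epsilon_0$. States and inputs are uniformly bounded throughout, so Proposition 2 applies. $\blacksquare$

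**Remark 4.** Fix $n\ge3$ and any $\Delta\in(0,1)$, and take $K$ large. By Theorem 2, robust consensus is impossible for one follower, and for every star centered at the leader. By Theorem 3, it is possible on a large complete graph with the same hardware. The latter protocol relies on exact models and exact meeting times, and no robustness to additive noise is claimed for it.

## V. An Example: Unknown Control Coefficients

Theorem 2 also limits output feedback when the sensor is exact. For $n\ge4$, consider
$$\dot x_1=\theta(t)x_2,\qquad\dot x_i=x_{i+1}\ \ (2\le i<n),\qquad\dot x_n=b(t)u,\qquad y=x_1,\tag{18}$$
with $\theta$ and $b$ as in Assumption 2.

**Corollary 1.** If $\Delta K^{n-2}\ge C(n-1,1)$, no deterministic causal output feedback drives the state of (18) to zero from every initial state with a transient bound that is uniform in $\theta$ and $b$.

*Proof:* Fix $x_1(0)$. Then $y$ is a causal function of $\theta x_2$. Such a feedback would therefore be a protocol achieving robust consensus for one follower with state $(x_2,\dots,x_n)$ and a leader at the origin. This contradicts Theorem 2. $\blacksquare$

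Thus, from order four on, known signs and known positive bounds on time-varying control coefficients do not suffice for robust output-feedback stabilization of strict-feedback systems.

## VI. Conclusions

For chains of at least three integrators on a fixed connected graph, the allowable sensitivity error is of order $K^{-(n-1)}$. A distributed linear prescribed-time protocol attains this order with a constant independent of the network, and no deterministic causal protocol improves the order. For pure chains, the limit disappears at order at most two and on sufficiently large complete graphs. The optimal constants, the least network size $N_0(n,K)$, and a distributed version of the mesh protocol remain open. Randomized protocols and gains with a known rate bound are outside the scope of Theorem 2.

## Appendix

### A. Proof of Proposition 1

Let $\bar\xi=(\xi_1,\dots,\xi_{n-1})$ and $s=\Gamma\xi$. Then
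$$\begin{aligned}\dot{\bar\xi}&=\mathbf A_1\bar\xi+B_1s,\\ \dot s&=\Gamma\mathbf A\xi-k_0b\big(s-\Gamma(\xi-\hat\xi)\big),\\ \dot\varepsilon&=h\mathbf A_0\varepsilon-h^nG\nu+Bbu,\end{aligned}$$
where all eigenvalues of $\mathbf A_1$ equal $-1$. Choose quadratic Lyapunov norms $|\cdot|_{(1)}$ and $|\cdot|_{(0)}$ in which $\mathbf A_1$ and $\mathbf A_0$ contract at a rate $4\alpha>0$. Set
$$U=\max\{|\bar\xi|_{(1)},\ \gamma_1|s|,\ \gamma_2|\varepsilon|_{(0)}\}.$$
For $h\ge1$ we have $|\xi-\hat\xi|\le|\varepsilon|$. We can therefore choose, in this order and independently of $K$:

- $\gamma_1$ such that $|B_1s|_{(1)}\le2\alpha U$;
- $\gamma_2$ such that $\gamma_1|\Gamma(\xi-\hat\xi)|\le U/2$;
- $k_0$ such that $\gamma_1|\Gamma\mathbf A\xi|\le(k_0/2-2\alpha)U$;
- $h_0\ge1$ such that $\gamma_2|Bbu|_{(0)}\le\alpha h_0KU$, which is possible since $|u|\le3k_0U/(2\gamma_1)$;
- $c_0$ such that $\gamma_2c_0|G|_{(0)}\le\alpha$.

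With these choices, every entry that attains the maximum in $U$ has derivative at most $-2\alpha U$. $\blacksquare$

### B. Growth of $W$ along lines

**Lemma 1.** Let $m\ge2$, and let $\mathcal K$ be a compact set of regular polynomials. There is $C_1>0$ such that, for all $p\in\mathcal K$ and $q\in\mathcal P$,
$$\int_0^1\log W(p+\beta q)\,d\beta\ge\frac1m\log^+\|q\|-C_1.$$

*Proof:* Suppose that all $\Psi_i(p+\beta q)$ are constant in $\beta$. One of them is nonzero and is divisible by the leading coefficient $a(\beta)$, so $a(\beta)$ is constant. Then all $H_i$ are constant, and the center $c(\beta)$ is affine in $\beta$. Hence $p+\beta q=p(\cdot+\gamma\beta)$ for a constant $\gamma$. Differentiating twice in $\beta$ gives $\gamma^2p''=0$. Since $m\ge2$, this forces $\gamma=0$ and $q=0$.

By compactness, there is $c>0$ with the following property for all $p\in\mathcal K$ and $\|q\|=1$. Some $\Psi_i(p+\beta q)$ has a coefficient of positive degree with modulus at least $c$, and some $|\Psi_i(p)|\ge c$. For general $q$, it follows that some $\Psi_i(p+\beta q)$ has a coefficient of modulus at least $c\max\{1,\|q\|\}$.

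For all $\zeta\in\mathbb C$ we have $\int_0^1\log|\beta-\zeta|\,d\beta\ge\log(1+|\zeta|)-C$. Factoring this $\Psi_i$, which has degree at most $2m$ in $\beta$, gives $\int_0^1\log|\Psi_i|\,d\beta\ge\log^+\|q\|-C'$. Since $W\ge|\Psi_i|^{1/i}$ and $i\le m$, the lemma follows. $\blacksquare$

### C. A lower bound between zeros

**Lemma 2.** Let $m\ge2$. For sufficiently small $\epsilon$, there are $c_1\in(0,1]$ and $M_1$, depending only on $m$, with the following property. Let $\hat p\in\mathcal N$, let $J\subset[-\pi/2,\pi/2]$ be a compact interval, and let $g\in C^m(J)$. Suppose that at each point of $J$, the derivatives of $g$ up to order $m$ equal those of $\tilde p$ for some $p$ with $\|p-\hat p\|\le\epsilon$. Then $J$ splits into at most $M_1$ intervals $I$, each of length at most $1$, on which
$$|g(\phi)|\ge c_1\operatorname{dist}(\phi,\partial I)^{m-1}.$$

*Proof:* The function $\tilde{\hat p}$ has modulus $1$ at $\pm\pi/2$, and its zeros in between have multiplicity at most $m-1$. By compactness, $\max_{0\le i<m}|\tilde{\hat p}^{(i)}(\phi)|\ge3c$ for some $c\in(0,1]$, uniformly in $\hat p$ and $\phi$. These derivatives are uniformly Lipschitz. Hence $J$ splits into boundedly many pieces of length at most $1$, on each of which one derivative, of order $i<m$, has modulus at least $2c$. For small $\epsilon$, we have $|g^{(i)}|\ge c$ on that piece.

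By Rolle's theorem, each of $g,\dots,g^{(i-1)}$ has at most $m$ zeros in the piece. Cut at these zeros. On each resulting interval $I$, the functions $|g^{(l)}|$ with $l<i$ are monotone. Integrate successively, each time from the endpoint at which $|g^{(l)}|$ is smaller. This gives $|g|\ge c\operatorname{dist}(\phi,\partial I)^i/i!$, so we may take $c_1=c/m!$. $\blacksquare$

### D. Amplifying an input with a small effect on position

**Lemma 3.** Let $m\ge2$, $\mu_0\in(0,1]$, and $R\ge1$. There is $C_2=C_2(m,\mu_0,R)$ with the following property. For every $\delta\in(0,1]$ and every $g\in L^1(0,1)$ with $\int|g|\ge\mu_0$, there are $\lambda_*\in(0,1)$ and a continuous function $\chi:[0,1]\to[-1,C_2\delta^{-1/m}]$, compactly supported in $(\lambda_*,1)$, such that:

1) $\chi g=g_1+g_2$, where $g_1$ has one sign, $\int|g_1|=R$, and $\int|g_2|\le1$;
2) for all $\lambda\in[\lambda_*,1]$,
$$\Big|\int_\lambda^1(\xi-\lambda)^m\chi g\,d\xi\Big|\le\delta\min\{\lambda,1-\lambda\}^{m-1}.\tag{19}$$

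*Proof:* The *mass* of a set is the integral of $|g|$ over it. We use the following construction twice. If an interval has mass at least $\mu$, then $g$ has one sign on a subset of mass at least $\mu/2$. Approximate a multiple of the indicator of this subset in $L^1(|g|d\xi)$. This gives a continuous $\chi$ with values in $[0,2R/\mu]$, compactly supported in the interior of the interval, that satisfies 1) with $\int|g_2|\le1/2$.

Call $[a,b]\subset(0,1]$ *short* if
$$(R+1)(b-\lambda)^m\le\delta\min\{\lambda,1-\lambda\}^{m-1}\quad\text{for all }\lambda\in[a,b].$$
On a short interval, the construction also gives (19) with $\lambda_*=a$.

Partition $[0,1]$ by the points $\xi_i=\frac12(i/L)^m$ and $1-\xi_i$, for $0\le i\le L$. For $i\ge1$, the mean value theorem gives $(\xi_{i+1}-\xi_i)^m\le CL^{-m}\xi_i^{m-1}$. Take $L=\lceil C'((R+1)/\delta)^{1/m}\rceil$ with $C'=C'(m)$ large. Then all $2L-1$ intervals of the partition other than $[0,\xi_1]$ are short. So is every interval $[a,4a]\cap[0,\xi_1]$ with $0<a<\xi_1$. Moreover, $2(R+1)\xi_1\le\delta$.

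Fix $\mu_1\in(0,\mu_0/(8m)]$ so small that
$$\frac{\mu_0}{8}\,3^{1-m}\,4^{\mu_0/(4\mu_1)-1}\ge2(R+1).$$
If some short interval has mass at least $\mu_1/L$, the construction proves the lemma.

Otherwise, $[0,\xi_1]$ has mass at least $3\mu_0/4$, and this mass is spread over many scales. Choose $0<\eta<\eta'<\eta''\le\xi_1$ such that $[0,\eta]$, $[\eta,\eta']$, and $J=[\eta',\eta'']$ each have mass $\mu_0/4$. Every interval $[a,4a]\cap[0,\xi_1]$ has mass at most $\mu_1$. Therefore $\eta'/\eta\ge4^{\mu_0/(4\mu_1)-1}$.

Let $P\in\mathcal P$ be nonzero with $P(0)=0$, and let $\zeta_i$ be its other complex roots. Removing the intervals $[|\zeta_i|/2,2|\zeta_i|]$ from $J$ leaves mass at least $\mu_0/8$. For every remaining $\xi$ and every $\xi'\in[0,\eta]$,
$$|\xi'-\zeta_i|\le\xi+|\zeta_i|\le3|\xi-\zeta_i|.$$
Thus $|P(\xi)|\ge3^{1-m}(\eta'/\eta)|P(\xi')|$, and
$$\int_J|P||g|\ge2(R+1)\max_{[0,\eta]}|P|.\tag{20}$$

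Apply the construction on $[0,\eta]$ to obtain $\chi_1\le8R/\mu_0$. Consider the moment vectors $(\int\xi^l\chi_2g\,d\xi)_{l=1}^m$, where $\chi_2$ ranges over the continuous functions with $|\chi_2|\le1$ and compact support in the interior of $J$. They form a convex set. Suppose that this set does not contain $-(\int\xi^l\chi_1g\,d\xi)_{l=1}^m$. Separation then gives a nonzero $P\in\mathcal P$ with $P(0)=0$ and
$$\int_J|P||g|\le\Big|\int P\chi_1g\Big|\le(R+1)\max_{[0,\eta]}|P|,$$
which contradicts (20).

Hence some $\chi=\chi_1+\chi_2$ satisfies $\int\xi^l\chi g\,d\xi=0$ for $l=1,\dots,m$. Property 1) holds because $\int|\chi_2g|\le1/4$. The integral in (19) vanishes for $\lambda\ge\xi_1$. For $\lambda<\xi_1$, it equals
$$(-\lambda)^m\int_0^1\chi g\,d\xi-\int_0^\lambda(\xi-\lambda)^m\chi g\,d\xi.$$
Its modulus is therefore at most $2(R+1)\lambda^m\le\delta\lambda^{m-1}$. Any $\lambda_*>0$ below the support of $\chi$ completes the proof. $\blacksquare$

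### E. Steering with delayed readings

**Lemma 4.** For $n\ge2$ and $K_1\ge1$, there are $C_3\ge1$, $\alpha_1>0$, and $h_1\in(0,1]$ such that, for each $r\ge1$, a linear controller has the following property. Let $w^{(n)}=b(t)u$ with $b\in[1,K_1]$ and $u=0$ on $[-h_1/r,0]$. Suppose that from time $0$ the controller receives a piecewise constant reading $w(s(t))+\nu(t)$, where $t-h_1/r\le s(t)\le t$ and $|\nu|\le\bar\nu$. Put $[w]=\max_{0\le i<n}r^{-i}|w^{(i)}|$. Then, as long as such readings arrive,
$$[w](t)+r^{-n}|u(t)|\le C_3\big(\exp(-\alpha_1rt)[w](0)+\bar\nu\big).$$

*Proof:* By rescaling time, we may take $r=1$. Use the controller of Proposition 1 with $K=K_1$ and $\hat\xi(0)=0$, and set $U(t)=U(0)$ for $t<0$. The reading differs from $w(t)$ by at most $\bar\nu+Ch_1\sup_{[t-h_1,t]}U$. Treat this difference as an additive perturbation. For small $h_1$ we obtain
$$\dot U\le-2\alpha U+\alpha\sup_{[t-h_1,t]}U+C'\bar\nu.$$
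Halanay's inequality [16] states that $\dot V\le-2\alpha V+\alpha\sup_{[t-h_1,t]}V$ implies $V(t)\le\exp(-\alpha_1t)\max\{0,\sup_{[-h_1,0]}V\}$ for some $\alpha_1=\alpha_1(\alpha,h_1)>0$. Apply it to $V=U-C'\bar\nu/\alpha$, and use $U(0)\le C[w](0)$. $\blacksquare$
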